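\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pib}{\pi_{\mathrm b}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\alg}{\textsc{SpectralDICE}}
\newcommand{\rep}{\textsc{RepLearn}}

\title{A One-Witness Proof of the Error Bound for\\ Spectral Off-policy Evaluation}
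\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{} estimator of Hu, Chen, Li, Wang and Dai evaluates a policy from offline data by solving a bilinear min-max problem over learned spectral features. Their main theorem bounds its error by a sampling term plus $(1-\gamma)^{-2}$ times the representation learning error. We give a short proof that evaluates the objective at a single primal point, the $Q$-function of the learned model. It needs no duality, no auxiliary min-max problem and no representation of the dual variable, and it improves $(1-\gamma)^{-2}$ to $(1-\gamma)^{-1}$. The printed statement requires two qualifications. Its hidden constant must depend on the feature dimension and on the size of the candidate family, and redundant features that lose the reward must be excluded. We prove the theorem with these qualifications and show by counterexamples that it is false without them.
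\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), the value $\rho(\pi)$ of a policy has to be estimated from transitions that another policy generated. The \alg{} algorithm of \citet{hu} first selects a $d$-dimensional factorization of the transition kernel from a finite family $\F$. It then returns the min-max value $\hat\rho(\pi)$ of an empirical Lagrangian over the resulting features. Their Main Theorem states that, given $N$ samples and a representation learning error $\xi$, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
  \Err:=\hat\rho(\pi)-\rho(\pi)\;\lesssim\;\frac{1}{1-\gamma}\sqrt{\frac{\log(1/\delta)}{N}}+\frac{\xi(|\F|,N,\delta/2)}{(1-\gamma)^2}.
\end{equation}
Here $\lesssim$ is big-$O$ notation, which in their paper hides problem-dependent constants.

The original argument passes from $\hat\rho(\pi)$ to a population min-max problem, then to the value of the learned model, and finally to $\rho(\pi)$. It uses linear programming duality, linear representations of both the primal and the dual solution, a perturbation lemma for min-max values, the simulation lemma and a concentration inequality. This suggests a question:
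\begin{center}
  \itshape Can the estimator be compared \textbf{directly} with the true policy value?
\end{center}
It can. A minimum is bounded above by its value at any feasible point, and the learned model supplies a feasible point whose Bellman residual is small.

\paragraph{Contributions.}
\begin{itemize}
  \item We prove \eqref{eq:source} from one identity and one concentration bound (Theorem~\ref{thm:main}). The constants are explicit, and one factor of $(1-\gamma)^{-1}$ is saved. We use neither the initial representation assumption of \citet{hu} nor their assumption that $\F$ contains the true features.
  \item We show that \eqref{eq:source} needs a link between the reward and the learned features. The original proof uses one tacitly when it equates the value of the learned model with a min-max value over those features. The link is automatic when $d$ is the rank of the kernel (Lemma~\ref{lem:reward}). With redundant features it can fail, and the estimator can then be inconsistent (Proposition~\ref{prop:counter}(a)).
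  \item We show that the constant in \eqref{eq:source} cannot be independent of $d$ or of $|\F|$ (Proposition~\ref{prop:counter}(b),(c)). In particular, the version with explicit constants in Appendix~D of \citet{hu} is false in general, and we recover it only under the condition in Remark~\ref{rem:explicit}. Its proof applies Hoeffding's inequality to one fixed function where a uniform bound is needed.
\end{itemize}

\subsection{Related Work}

\paragraph{Off-Policy Evaluation (OPE).}
The Lagrangian formulation goes back to the DICE estimators \citep{nachum}. Lemma~\ref{lem:dr} is the state-action form of the double robustness identity of \citet{tang}; see also \citet{uhj}. The closest earlier argument is that of \citet{jh}, who bound population min-max values of this Lagrangian through the Bellman residuals of functions in the primal class. \citet{uehara} give finite-sample bounds for minimax estimators over fixed classes by uniform convergence. For LSTDQ with known features, \citet{amortila} obtain a dimension-free leading term, while $d$ may enter the burn-in and the lower-order term. We know of no other proof of \eqref{eq:source}.

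\paragraph{Spectral Representation in MDPs.}
A low-rank kernel maps every bounded function into the span of its primal features \citep{jin}. This is what makes our witness feasible. Testing a model against its own value function is the idea behind the simulation lemma \citep{ks}, and model errors weighted by density ratios appear in \citet{voloshin}. In \citet{chang}, linearity of the reward is part of what the representation is trained to achieve. These tools are all known. Our contribution is the direct route from them to \eqref{eq:source}, the treatment of the reward, and the counterexamples.

\section{Preliminaries}

\paragraph{Notations.}
We write $\E_\nu$ for expectation under $\nu$ and $\hE$ for the average over the sample. For a vector-valued function $\phi$, $\spn\phi$ is the linear span of its coordinates. A kernel $P$ acts on functions by $(Pg)(x)=\int g(x')P(dx'|x)$.

\paragraph{Markov Decision Processes (MDPs).}
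Fix an MDP $(\cS,\mathcal A,\mathbb P,r,\mu_0,\gamma)$ with $0\le r\le1$ and $0<\gamma<1$, and a target policy $\pi$. Put $\X=\cS\times\mathcal A$ and $H=1/(1-\gamma)$. Under $\pi$, the pairs $x=(s,a)$ form a Markov chain with initial law $\nu_0(s,a)=\mu_0(s)\pi(a|s)$ and kernel $P(s',a'|x)=\mathbb P(s'|x)\pi(a'|s')$. The occupancy measure $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_0P^t$ and the policy value satisfy
\begin{equation}\label{eq:flow}
  d^\pi=(1-\gamma)\nu_0+\gamma\,d^\pi P,\qquad \rho(\pi)=\E_{d^\pi}[r].
\end{equation}

\paragraph{Off-Policy Evaluation (OPE).}
Let $\nu=d^{\pib}$ be the occupancy measure of the behavior policy $\pib$. The sample consists of $N$ independent copies $z_i=(x_i^0,x_i,x_i')$ of $z=(x^0,x,x')$, where $x\sim\nu$, $x'\sim P(\cdot|x)$ and, independently, $x^0\sim\nu_0$. Thus each logged transition is completed by a next action drawn from $\pi$ and by an initial pair.

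\begin{assumption}[concentratability]\label{as:cover}
The density $\zeta$ of $d^\pi$ with respect to $\nu$ exists and satisfies $\zeta\le C$.
\end{assumption}

Note that $C\ge1$, because $\E_\nu[\zeta]=1$.

\paragraph{Spectral Representation.}
A \emph{representation} is a pair $f=(\phi_f,\mu_f)$ of maps $\X\to\R^d$, with $\mu_f$ integrable under $\nu$. It defines
\[
  P_f(dx'|x)=\phi_f(x)^\top\mu_f(x')\,\nu(dx').
\]
As in \citet{hu}, the MDP is low-rank: some $f^\star=(\phi^\star,\mu^\star)$ has $P_{f^\star}=P$ and $r\in\spn\phi^\star$. We call $f^\star$ \emph{non-redundant} if the coordinates of $\mu^\star$ are linearly independent in $L^1(\nu)$. This holds if they are singular functions of $P$. It also holds whenever $d$ is the rank of $P$, since a linear relation would allow one coordinate to be eliminated.

The measures $\nu_0$, $P(\cdot|x)$ and $P_f(\cdot|x)$ are all absolutely continuous with respect to $\nu$. We therefore read relations between functions on $\X$ as holding $\nu$-almost everywhere.

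\section{\alg: The Estimator and Its Bias}

A subroutine \rep{} selects $\hat f\in\F$, possibly using the whole sample. For each $f\in\F$ let
\[
  \cQ_f=\{Q\in\spn\phi_f:\ 0\le Q\le H\},\qquad \W_f=\{w\in\spn\mu_f:\ |w|\le C\}.
\]
The estimator is
\begin{equation}\label{eq:est}
  \hat\rho(\pi)=\min_{Q\in\cQ_{\hat f}}\ \max_{w\in\W_{\hat f}}\ \hE[\ell_{Q,w}],\qquad
  \ell_{Q,w}(z)=(1-\gamma)Q(x^0)+w(x)\bigl(r(x)+\gamma Q(x')-Q(x)\bigr).
\end{equation}

\begin{remark}[Conventions]
Section~3.3 of \citet{hu} displays the dual constraint as $w\le C$, and their proof uses it as $|w|\le C$. We follow the proof. Adding the constraint $w\ge0$ only lowers $\hat\rho(\pi)$, so that variant is covered too. If $\nu_0$ is known, $Q(x^0)$ may be replaced by $\E_{\nu_0}[Q]$ without affecting any argument below.
\end{remark}

The bias of the objective is a product of two errors.

\begin{lemma}[double robustness; cf.\ \citealp{tang}]\label{lem:dr}
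Under Assumption~\ref{as:cover}, for all bounded $Q$ and $w$,
\[
  \E[\ell_{Q,w}]-\rho(\pi)=\E_\nu\bigl[(w-\zeta)(r+\gamma PQ-Q)\bigr].
\]
\end{lemma}

\begin{proof}
Put $b=r+\gamma PQ-Q$. By definition, $\E[\ell_{Q,w}]=(1-\gamma)\E_{\nu_0}[Q]+\E_\nu[wb]$. By \eqref{eq:flow}, $\E_\nu[\zeta b]=\E_{d^\pi}[b]=\rho(\pi)-(1-\gamma)\E_{\nu_0}[Q]$. Combining the two gives the identity.
\end{proof}

\section{Theoretical Guarantee}

We keep only the first half of the realizability assumption of \citet{hu}.

\begin{assumption}[valid candidates]\label{as:family}
The family $\F$ is finite, and $P_f$ is a Markov kernel for every $f\in\F$.
\end{assumption}

\paragraph{Representation Learning Error.}
Let $\eps_f=\E_{x\sim\nu}\|P_f(\cdot|x)-P(\cdot|x)\|_1$. As in the original theorem, the following property of \rep{} is a hypothesis.

\begin{claim}\label{cl:rep}
For every $\delta\in(0,1)$, we have $\eps_{\hat f}\le\xi(|\F|,N,\delta)$ with probability at least $1-\delta$.
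\end{claim}

The operator $P-P_f$ annihilates constants. Applying it to $g-B/2$ gives
\begin{equation}\label{eq:tv}
  \E_\nu|(P-P_f)g|\le\tfrac12B\eps_f\qquad\text{whenever }0\le g\le B.
\end{equation}
Claim~\ref{cl:rep} concerns only the transitions. The next lemma transfers it to the reward.

\begin{lemma}[reward representation]\label{lem:reward}
Under Assumption~\ref{as:family}, suppose that either
\begin{itemize}
  \item[(a)] $r\in\spn\phi_f$ for all $f\in\F$, or
  \item[(b)] the true representation $f^\star$ is non-redundant.
\end{itemize}
Then there is a finite $\kappa$, independent of $N$ and $\delta$, such that every $f\in\F$ admits a function
\begin{equation}\label{eq:reward}
  r_f\in\spn\phi_f\quad\text{with}\quad 0\le r_f\le1\quad\text{and}\quad\E_\nu|r-r_f|\le\kappa\,\eps_f.
\end{equation}
In case (a) one can take $\kappa=0$.
\end{lemma}

\begin{proof}
In case (a), take $r_f=r$. In case (b), the linear map $g\mapsto\E_\nu[\mu^\star g]$ sends the bounded functions onto $\R^d$, because a vector $c$ orthogonal to its range has $c^\top\mu^\star=0$. Hence $r=Pg$ for some bounded $g$. If $\eps_f=0$, then $r=P_fg\in\spn\phi_f$ and we take $r_f=r$. For the finitely many other $f$, take $r_f=0$ and $\kappa\ge1/\eps_f$.
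\end{proof}

Case (a) is the setting implicit in the original proof, which treats the learned model with reward $r$ as a low-rank MDP in the learned features. Case (b) asks nothing more of the candidates, but $\kappa$ then depends on the MDP and on $\F$, and it may be large.

\paragraph{Policy Evaluation Error.}
We now bound $\Err=\hat\rho(\pi)-\rho(\pi)$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{as:cover} and~\ref{as:family} and Claim~\ref{cl:rep} hold, and let $\kappa$ satisfy \eqref{eq:reward}. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  \Err\le\frac{3C}{1-\gamma}\sqrt{\frac{d+\log(2|\F|/\delta)}{N}}
  +C\Bigl(\frac{\gamma}{1-\gamma}+2\kappa\Bigr)\,\xi(|\F|,N,\delta/2).
\end{equation}
In particular, \eqref{eq:source} holds for all $N$ and all $\delta\le1/2$, with a constant depending only on $C$, $d$, $|\F|$ and $\kappa$.
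\end{theorem}

\begin{proof}
\emph{The witness.} For each $f\in\F$ define the non-random function $Q_f=\sum_{t\ge0}\gamma^tP_f^tr_f$. Then $0\le Q_f\le H$ and
\[
  Q_f=r_f+\gamma P_fQ_f=r_f+\gamma\,\phi_f^\top\E_\nu[\mu_fQ_f],
\]
so $Q_f\in\cQ_f$.

\emph{Its bias.} The Bellman residual of the witness is $r+\gamma PQ_f-Q_f=(r-r_f)+\gamma(P-P_f)Q_f$. Every $w\in\W_f$ has $|w-\zeta|\le2C$. Lemma~\ref{lem:dr}, \eqref{eq:tv} and \eqref{eq:reward} therefore give
\begin{equation}\label{eq:bias}
  \E[\ell_{Q_f,w}]-\rho(\pi)\le C(\gamma H+2\kappa)\,\eps_f\qquad\text{for all }w\in\W_f.
\end{equation}

\emph{Its fluctuation.} For fixed $f$, the functions $\ell_{Q_f,w}$ with $w\in\W_f$ are affine in $w$, so they span a space of dimension at most $d+1$. Their values lie in $[-CH,1+CH]$, an interval of length at most $3CH$. Apply the concentration bound for such classes (Lemma~\ref{lem:conc}) with a union bound over $\F$. With probability at least $1-\delta/2$,
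\begin{equation}\label{eq:fluct}
  \hE[\ell_{Q_f,w}]-\E[\ell_{Q_f,w}]\le3CH\sqrt{\frac{d+\log(2|\F|/\delta)}{N}}\qquad\text{for all }f\in\F,\ w\in\W_f.
\end{equation}

Since $Q_{\hat f}$ is feasible in \eqref{eq:est}, we have $\hat\rho(\pi)\le\max_{w\in\W_{\hat f}}\hE[\ell_{Q_{\hat f},w}]$. Add \eqref{eq:bias} and \eqref{eq:fluct} at $f=\hat f$, and use Claim~\ref{cl:rep} at level $\delta/2$. This proves \eqref{eq:main}. The last assertion follows from $\log(1/\delta)\ge\log2$ and $H\ge1$.
\end{proof}

\begin{remark}[Absorbing $d$ and $|\F|$ into $\xi$]\label{rem:explicit}
Write $\xi=\xi(|\F|,N,\delta/2)$ and $L=\log(2|\F|/\delta)$. If $\kappa=0$ and $\xi\ge3\sqrt{(d+L)/N}$, then \eqref{eq:main} gives $\Err\le(1+\gamma)CH\xi\le CH^2\xi$. This implies the explicit bound $\Err\le CH\sqrt{\log(1/\delta)/(2N)}+CH^2\xi$ in Appendix~D of \citet{hu}.

If $\X$ is finite, the proof allows $d$ to be replaced by $\min\{d,|\X|\}$. The rates that \citet{hu} state for least squares and noise-contrastive learning are then at least $\sqrt{|\X|L/N}$, because their regularity constants $C_{\mathbb P}$ and $C_d$ are at least $|\X|$. Since $|\X|+L\le\frac52|\X|L$, these rates turn \eqref{eq:main} into $\Err\le C(6H+2\kappa)\xi$.
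\end{remark}

\begin{remark}[The other direction]
Like \eqref{eq:source}, the theorem concerns the signed error. A dual witness bounds $-\Err$. Suppose each $\W_f$ contains some $w_f$ with $\E_\nu|w_f-\zeta|\le\kappa'\eps_f$. We have $\hat\rho(\pi)\ge\min_{Q\in\cQ_{\hat f}}\hE[\ell_{Q,w_{\hat f}}]$, and $|r+\gamma PQ-Q|\le H$ for $Q\in\cQ_f$. Use Lemma~\ref{lem:dr}, and apply Lemma~\ref{lem:conc} to $\{-\ell_{Q,w_f}:Q\in\cQ_f\}$ for each $f$. With probability at least $1-\delta$, $-\Err$ is at most the first term of \eqref{eq:main} plus $\kappa'H\xi$.
\end{remark}

\section{Conclusion}

The error bound for \alg{} follows from a single feasible point, the $Q$-function of the learned model. Its bias is controlled by the double robustness identity, and its fluctuation by a bound for one linear class per candidate. The argument also shows where the feature dimension and the reward enter, and Appendix~\ref{app:counter} shows that neither can be ignored. We have not determined the optimal joint dependence on $C$, $d$ and $\gamma$.

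\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Failure of the Unqualified Statement}\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Its examples satisfy every hypothesis of the Main Theorem of \citet{hu}: the low-rank condition, Assumptions~\ref{as:cover} and~\ref{as:family}, the inclusion $f^\star\in\F$, and the initial representation assumption, which says that the density of $\nu_0$ with respect to $\nu$ lies in $\spn\mu^\star$. Every candidate has $P_f=P$, so Claim~\ref{cl:rep} holds with $\xi\equiv0$.

\begin{proposition}\label{prop:counter}
There are such examples, with $\X$ finite, $\gamma=1/2$ and $C=4$, in which $\Pr(\Err\ge1/5)\to1$ as $N\to\infty$. They exist in each of the following forms:
\begin{itemize}
  \item[(a)] a single instance, independent of $N$, with $d=|\F|=2$;
  \item[(b)] one instance for each $N$, with $\kappa=0$, $|\F|=1$ and $d$ equal to the rank of $P$;
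  \item[(c)] one instance for each $N$, with $\kappa=0$ and $d=4$.
\end{itemize}
The conclusion persists if $w\ge0$ is imposed in \eqref{eq:est}, or if any of the bounds on $Q$ and $w$ are dropped.
\end{proposition}

By (a), without a condition on the reward, \eqref{eq:source} fails even if its constant may depend on the whole instance. By (b) and (c), the constant must depend on $d$ and on $|\F|$, respectively.

\begin{proof}
Each example has $\rho(\pi)=1/2$. It therefore suffices to find, with probability tending to one, a function $w\in\spn\mu_{\hat f}$ with $0\le w\le4$ such that $\hE[\ell_{Q,w}]\ge7/10$ for all $Q\in\spn\phi_{\hat f}$.

\emph{(a)} Take one action, $\cS=\{0,1\}$ and $r(s)=s$. Let $\mu_0$ and both rows of $P$ be uniform. The two candidates are
\[
  \phi^\star(s)=(1,s),\quad\mu^\star(s)=(1,0)\qquad\text{and}\qquad\phi_f(s)=(1,0),\quad\mu_f(s)=(1,s).
\]
Let \rep{} return $f$. This choice minimizes both the least squares and the noise-contrastive objective, since they depend only on $\phi^\top\mu$. With probability tending to one, $\hE[s]\ge1/4$, and we take $w(s)=s/\hE[s]$. Then $\hE[w]=\hE[wr]=1$. Every $Q\in\spn\phi_f$ is a constant $c$, so
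\[
  \hE[\ell_{Q,w}]=(1-\gamma)c+1-(1-\gamma)c=1.
\]

\emph{(b)} For $N\ge2$, let the states be $s=(u,v,j)\in\{0,1\}^2\times\{1,\dots,N^3\}$, with $\mu_0$ uniform. A default action $a_0$ sets $v'=u$ and draws $(u',j')$ uniformly. For each state there is also an action that jumps to that state. Let $r(s,a)=\E[v'\mid s,a]$, so that $r(s,a_0)=u$.

The target policy always plays $a_0$. The behavior policy plays $a_0$ with probability $1-N^{-2}$, and a uniformly random jump otherwise. Both policies preserve the uniform law on $\cS$. Hence $\rho(\pi)=1/2$ and $\zeta\le4/3\le C$.

Let $\F=\{f^\star\}$, with coordinates indexed by $t\in\cS$:
\[
  \phi^\star_t(x)=\mathbb P(t|x),\qquad\mu^\star_t(x)=\one\{x=(t,a_0)\}/\nu(t,a_0).
\]
Then $P_{f^\star}=P$ and $r\in\spn\phi^\star$. The jumps make the rank of $P$ equal to $d=|\cS|$. On the pairs $(s,a_0)$, every $Q\in\spn\phi^\star$ has the form $\alpha+\beta u$. On the other hand, $\spn\mu^\star$ contains every function supported on these pairs, including the density of $\nu_0$.

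With probability $1-O(1/N)$, the $x_i$ are distinct and all use $a_0$. On this event, let $\bar u$ be the average of $u$ over the initial pairs $x_i^0$, and put
\[
  p=\frac{1+\bar u}{2},\qquad A_k=\{x_i:\ u_i=k,\ u_i'=1\},\qquad
  w=\frac{pN}{|A_1|}\one_{A_1}+\frac{(1-p)N}{|A_0|}\one_{A_0}.
\]
In probability, $p\to3/4$ and $|A_k|/N\to1/4$ for $k=0,1$. So, with probability tending to one, $w$ is well defined, $0\le w\le4$ and $p\ge7/10$. Since $\hE[w]=\hE[wu']=1$ and $\hE[wu]=p$, every $Q\in\spn\phi^\star$ satisfies
\[
  \hE[\ell_{Q,w}]=\tfrac12(\alpha+\beta\bar u)+p+\tfrac12(\alpha+\beta)-(\alpha+\beta p)=p.
\]

\emph{(c)} Delete the jumps from (b), so that $\pib=\pi$. Let $\F$ consist of all pairs
\[
  \phi=(1-u,\ u,\ 0,\ 0),\qquad\mu=\bigl(2(1-v),\ 2v,\ \one_{B_0},\ \one_{B_1}\bigr),\qquad B_0,B_1\subseteq\X.
\]
Each of them represents $P$, $r$ and $\nu_0$ exactly. Let \rep{} choose $B_k=A_k$. The function $w$ from (b) then lies in $\spn\mu_{\hat f}$, and the same computation applies.
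\end{proof}

\section{Technical Lemmas}

The only outside result we use is the bounded differences inequality \citep{mcd}. Suppose $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $B/N$. Then $Z\le\E[Z]+B\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. The following consequence is the standard bound for linear classes \citep[cf.][]{bm}.

\begin{lemma}[concentration for a linear class]\label{lem:conc}
Let $\G$ be a set of functions of $z$ with values in an interval of length $B$. Suppose its span has dimension at most $d+1$, where $d\ge1$. Then, with probability at least $1-\delta$,
\[
  Z:=\sup_{g\in\G}\bigl(\hE[g]-\E[g]\bigr)\le B\sqrt{\frac{d+\log(1/\delta)}{N}}.
\]
\end{lemma}

\begin{proof}
Let $e=(e_1,\dots,e_k)$, with $k\le d+1$, be an $L^2$-orthonormal basis of the span of the centered functions $g-\E[g]$. Each $e_j$ has mean zero and variance one, so $\E\|\hE[e]\|_2^2=k/N$. For $g\in\G$ write $g-\E[g]=c_g^\top e$. By finite dimensionality, these equalities all hold outside a single null set. We have $\|c_g\|_2^2=\operatorname{Var}(g)\le B^2/4$, so the Cauchy--Schwarz inequality gives
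\[
  \E[Z]\le\frac B2\,\E\|\hE[e]\|_2\le\frac B2\sqrt{\frac{d+1}{N}}\le B\sqrt{\frac{d}{2N}}.
\]
Changing one sample changes $Z$ by at most $B/N$. The bounded differences inequality and $\sqrt{a/2}+\sqrt{b/2}\le\sqrt{a+b}$ finish the proof.
\end{proof}

\end{document}
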